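\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\So}{\Sigma_{o}}
\newcommand{\Suo}{\Sigma_{uo}}
\newcommand{\Sc}{\Sigma_{c}}
\newcommand{\Suc}{\Sigma_{uc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Obs}{Obs}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}\xspace}

\title{Deciding Hierarchical Consistency from Every State\\
in Partially Observed Discrete-Event Systems}
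\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical and multi-agent supervisory control synthesize supervisors on an abstraction of the plant. Under partial observation, the known conditions for maximal permissiveness are only sufficient, and the main one for projections, modified observation consistency (MOC), is undecidable. We decide maximal permissiveness itself, for all safety specifications at once, when it is required from \emph{every state} of a finite plant rather than from the initial state alone. The problem is \textsc{PSpace}-complete for masks that preserve the observability and controllability of events. The plant may be nondeterministic, and controllable events may be unobservable. Decidability extends to every set of starting states that meets all cycles of a certain kind, but not to an arbitrary single state. The same upper bounds hold for MOC. If the mask is an observer and the controllable events are observable, maximal permissiveness from every state is equivalent to local control consistency together with one new local condition, an inclusion of regular languages.
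\end{abstract}

\section{Introduction}\label{sec:intro}
A supervisor for a large discrete-event system is often designed on an abstraction and then implemented on the plant. The abstraction is \emph{hierarchically consistent} if no permissiveness is lost in this way, whatever the specification~\cite{ZW90}. Under complete observation, this is ensured by two local conditions, the observer property~\cite{WW96} and local control consistency (LCC)~\cite{SB11}. Under partial observation, the abstraction may also discard observations that a supervisor could have used, and the two conditions no longer suffice.

For projections, Boutin \emph{et al.}~\cite{BKMSS11} added observation consistency (OC) and local observation consistency (LOC). Komenda and Masopust~\cite{KM20,KM23} strengthened OC to modified observation consistency (MOC), which preserves supremal normal sublanguages. For the relabelings of multi-agent control, MOC is known as relabeling observation consistency (ROC)~\cite{LKL22}. Masopust~\cite{LOC} brought both kinds of abstraction under the common notion of a \emph{mask}.

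Much is known about verifying these conditions. LOC is \PSPACE-complete for masks, and polynomial for deterministic plants~\cite{LOC}. ROC is \PSPACE-complete, also if the mask erases unobservable events~\cite{ROC}. Once observable events are erased, however, OC and MOC are undecidable; they are \PSPACE-complete if every cycle of the plant contains an observable event that is not erased~\cite{MKMJ}. All of these results concern ingredients of sufficient conditions. None of them decides whether an abstraction actually loses permissiveness.

We start from the fact that the observer property and LCC do not single out the initial state. If they hold, they continue to hold when the plant is started in any reachable state. What they guarantee under complete observation is thus consistency \emph{from every state}. This is also what one needs to reuse an abstraction after the plant is restarted in a known state with a new task. We study the same requirement under partial observation. It is stronger than consistency from the initial state (Example~\ref{ex:two}), but it follows from every sufficient condition that is inherited along transitions.

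We show that, for safety specifications and masks that preserve the status of events, consistency from every state of a finite plant is \PSPACE-complete (Theorem~\ref{thm:complete}). No assumption on cycles, on determinism, or on the observability of controllable events is needed. More generally, consistency from a given set of states is in \EXPSPACE whenever the set meets every \emph{mixed} cycle, a cycle along which the observation and the abstract string both grow without sharing an event (Theorem~\ref{thm:cut}). Both bounds carry over to MOC, which enlarges its decidable class from~\cite{MKMJ} (Corollary~\ref{cor:moc}). Without the assumption on cycles, consistency from a single state is undecidable, even if the observer property, LCC, OC, and LOC all hold (Proposition~\ref{prop:undec}). Finally, for observers with observable controllable events, we identify the local condition that has to be added to LCC to obtain an exact criterion (Theorem~\ref{thm:local}). It constrains only the \emph{next} abstract event.

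Requiring a property in all reachable states in order to verify it locally is an idea from information-flow security, where it is called persistence and is applied to bisimulation-based properties~\cite{BFPR04}. In the present area, a passage from sets of states to single states is used in~\cite{LOC} to obtain a sufficient condition for LOC. The sources of the other techniques are given where they are used.

\section{Preliminaries}\label{sec:prelim}
We use the standard terminology of supervisory control~\cite{CL08}. The empty string is $\eps$, and $\overline{K}$ is the prefix closure of $K$. A \emph{plant} is a nondeterministic finite automaton (NFA) $G=(S,\Sigma,\delta)$ with $n=|S|$ states, all of them final. It is a DFA if $|\delta(q,\sigma)|\le 1$ for all $q$ and $\sigma$. We fix no initial state, and write $L_q=\{s\in\Sigma^*:\delta(q,s)\ne\emptyset\}$ for the language generated from $q$.

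The events are partitioned into observable and unobservable ones, $\Sigma=\So\mathbin{\dot\cup}\Suo$, and into controllable and uncontrollable ones, $\Sigma=\Sc\mathbin{\dot\cup}\Suc$. The abstract alphabet $T$ is partitioned likewise. On both alphabets, $P$ denotes the morphism that deletes the unobservable events.

\begin{definition}\label{def:mask}
A \emph{mask} is a morphism $M\colon\Sigma^*\to T^*$ that maps every event either to $\eps$ or to an abstract event with the same observability and controllability status.
\end{definition}

This is the notion of~\cite{LOC}, with the controllability status preserved as well. Projections merge no events, and relabelings erase none. Note that $PM=MP$. Let $E$ be the set of erased events, and put
\begin{align*}
A&=\So\setminus E, & B&=\So\cap E,\\
C&=\Suo\setminus E, & D&=\Suo\cap E.
\end{align*}
The abstraction of the plant started in $q$ is $H_q=M(L_q)$.

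A \emph{supervisor} is a map $f\colon\So^*\to2^{\Sc}$ that returns the enabled controllable events. A string is \emph{$f$-admissible} if $\sigma\in f(P(s))$ for each of its prefixes $s\sigma$ with $\sigma\in\Sc$. The closed loop $L_q(f)$ consists of the $f$-admissible strings of $L_q$. The supervisor that enables nothing is $\zero$, and $f/w$ is the supervisor $u\mapsto f(wu)$. \emph{Abstract supervisors} $g\colon T_o^*\to2^{T_c}$ and their closed loops $H_q(g)\subseteq H_q$ are defined in the same way. The \emph{implementation} of $g$ is
\[
\hat g(w)=\{\sigma\in\Sc:\sigma\in E\text{ or }M(\sigma)\in g(M(w))\}.
\]
A string $s$ is $\hat g$-admissible if and only if $M(s)$ is $g$-admissible, and hence
\begin{equation}\label{eq:lift}
L_q(\hat g)=L_q\cap M^{-1}(H_q(g)).
\end{equation}
The implementation of a safe abstract supervisor is therefore safe. The issue is its permissiveness.

\begin{definition}\label{def:cons}
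A state $q$ is \emph{(hierarchically) consistent} if for every specification $K\subseteq T^*$ and every supervisor $f$ with $M(L_q(f))\subseteq K$, there is an abstract supervisor $g$ with $H_q(g)\subseteq K$ and $L_q(f)\subseteq L_q(\hat g)$.
\end{definition}

If $\Sc\subseteq\So$, the closed loops are the nonempty prefix-closed controllable and normal sublanguages~\cite{CL08}. Consistency then takes the familiar form
\begin{multline*}
\sup\mathrm{CN}(L_q\cap M^{-1}(K),L_q)\\
=L_q\cap M^{-1}\bigl(\sup\mathrm{CN}(H_q\cap K,H_q)\bigr)
\end{multline*}
for all prefix-closed $K$. Synthesis based on normality is always covered by this case, by declaring the unobservable events uncontrollable. Definition~\ref{def:cons} also applies when no supremal solution exists.

We recall the conditions from the literature. The mask is an \emph{observer} if, for all $s\in\Sigma^*$ and $t\in T^*$,
\begin{equation}\label{eq:observer}
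p\in\delta(q,s)\text{ and }M(s)t\in H_q\implies t\in H_p.
\end{equation}
An observer is \emph{LCC} if, for every $q$, every $\tau\in T_{uc}\cap H_q$ is the image of a string of $L_q\cap\Suc^*$. For projections and DFAs with all states reachable, these are the properties of~\cite{WW96,SB11} for the generated language.

A state $q$ is \emph{MOC} if for all $w\in P(L_q)$ and $t\in H_q$ with $M(w)=P(t)$, some $s\in L_q$ has $P(s)=w$ and $M(s)=t$. It is \emph{OC} if any two strings of $H_q$ with equal observations are images of strings of $L_q$ with equal observations. It is \emph{LOC} if for all $s_1,s_2\in L_q$ with $P(s_1)=P(s_2)$ and all $e\in\Sc\setminus E$ with $M(s_1e),M(s_2e)\in H_q$, there are $y_1,y_2\in E^*$ with $P(y_1)=P(y_2)$ and $s_1y_1e,s_2y_2e\in L_q$.

\begin{example}\label{ex:two}
Let $M$ be the projection that erases only $b\in B$. Consider the transitions $(0,c,0)$, $(0,b,1)$, $(1,b,1)$, $(1,c,0)$, and $(1,e,2)$, where $c\in C$, and $e\in A$ is the only controllable event. From state~$0$, the image of every closed loop is $c^*$ or $c^*\cup c^*e$, because $c^jb^ke\in L_0$ for all $j\ge0$ and $k\ge1$. Both are abstract closed loops, so state~$0$ is consistent. State~$1$ is not: enabling $e$ only at the empty observation permits $e$ and prevents $ce$, which no abstract supervisor can do.

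Next, consider one state with self-loops under $b$ and under two controllable events $c_1,c_2\in C$. All five conditions above hold. Enabling $c_1$ before the first $b$ and $c_2$ after it yields the abstract behavior $c_1^*c_2^*$, whereas an abstract supervisor that permits $c_1c_2$ also permits $c_2c_1$. The state is not consistent.
\end{example}

\section{Upper Bounds}\label{sec:upper}
For a state $q$ and a supervisor $f$, define
\begin{align*}
X_q(f)&=M(L_q(f)),\\
g_{q,f}(v)&=\{\tau\in T_c:\exists t\colon P(t)=v,\ t\tau\in X_q(f)\},\\
Y_q(f)&=H_q(g_{q,f}).
\end{align*}
Then $X_q(f)\subseteq Y_q(f)$, and both languages are prefix-closed. Every $g$ with $X_q(f)\subseteq H_q(g)$ contains $g_{q,f}$ pointwise. Thus $Y_q(f)$ is the least abstract closed loop containing $X_q(f)$, an infimal superlanguage in the sense of~\cite{RW90}. If $s$ is $f$-admissible and $p\in\delta(q,s)$, then
\begin{equation}\label{eq:concat}
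M(s)\,X_p(f/P(s))\subseteq X_q(f).
\end{equation}

Consistency amounts to $X_q(f)=Y_q(f)$. The difficult side is $X_q(f)$, which depends on how the events of $B$ and $C$ are interleaved. The plan is to remove it from the problem: we unfold $X_q(f)$ by one step, substitute $Y_p$ for $X_p$ at the successors $p$, and justify the substitution by induction. We first reduce supervisors to finite objects on which the induction can run.

A \emph{test} is a triple $(N,f,t)$ such that
\begin{itemize}
\item $N=\overline{\{u_1,u_2\}}$ for some $u_1,u_2\in\So^*$, possibly equal;
\item $f$ is a supervisor with $wP(\sigma)\in N$ whenever $\sigma\in f(w)$;
\item $t\in T^*$, and $M(w)$ is a prefix of $P(t)$ for every $w\in N$.
\end{itemize}
In particular, $f$ enables nothing outside $N$. The \emph{size} of the test is $|N|+|t|$.

\begin{lemma}\label{lem:tests}
For a state $q$, the following are equivalent:
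\begin{enumerate}
\item[(i)] $q$ is consistent;
\item[(ii)] $X_q(f)=Y_q(f)$ for every supervisor $f$;
\item[(iii)] $t\in Y_q(f)$ implies $t\in X_q(f)$ for every test $(N,f,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (i). The specification $K=X_q(f)$ and~\eqref{eq:lift} give $g$ with $H_q(g)=X_q(f)$, and (ii) follows. Assume (ii). Then $g=g_{q,f}$ satisfies Definition~\ref{def:cons} for $f$ and every $K\supseteq X_q(f)$, again by~\eqref{eq:lift}. Clearly, (ii) implies (iii).

Suppose that (ii) fails for $f$, and let $t\tau$, with $\tau\in T$, be a shortest string of $Y_q(f)\setminus X_q(f)$. Then $t=M(s_1)$ for some $s_1\in L_q(f)$. If $\tau$ is controllable, there is $s_2\in L_q(f)$ with $M(s_2)=t'\tau$ and $P(t')=P(t)$; otherwise, let $s_2=\eps$. Let $f'$ be the pointwise least supervisor for which $s_1$ and $s_2$ are admissible, and let $N=\overline{\{P(s_1),P(s_2)\}}$. Then $(N,f',t\tau)$ is a test. We have $t\in X_q(f')$, $t\tau\in H_q$, and $\tau\in T_{uc}\cup g_{q,f'}(P(t))$, so that $t\tau\in Y_q(f')$. Since $f'$ is contained in $f$, we have $t\tau\notin X_q(f')$, and (iii) fails.
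\end{proof}

Let $Z\subseteq S$ be the set of states to be verified. A path that starts in $Z$ is a \emph{return} if it ends in $Z$ and its label is not in $D^*$. It is a \emph{leg} if none of its proper prefixes is a return. Fix a language $\Lambda\subseteq\Sigma^*$ that contains the labels of all legs.

A test $(N,f,t)$ \emph{passes at $q$} if there are an $f$-admissible string $s\in\Lambda$ with $P(s)\in N$, a state $p\in\delta(q,s)$, and a factorization $t=M(s)t'$ such that one of the following holds:
\begin{description}
\item[(P1)] $t'\in X_p(\zero)$;
\item[(P2)] $p\in Z$, $s\notin D^*$, and $t'\in Y_p(f/P(s))$.
\end{description}
Here $X_p(\zero)=M(L_p\cap\Suc^*)$ is a regular language that does not depend on the test.

\begin{lemma}\label{lem:unwind}
All states of $Z$ are consistent if and only if, for every $q\in Z$, every test $(N,f,t)$ with $t\in Y_q(f)$ passes at $q$.
\end{lemma}
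\begin{proof}
Let $q\in Z$ be consistent, and let $(N,f,t)$ be a test with $t\in Y_q(f)=X_q(f)$. Take a path from $q$ whose label $z$ is $f$-admissible and satisfies $M(z)=t$. Let $\pi$ be its longest prefix whose observation is in $N$. By the definition of a test, every prefix of $z$ that ends with a controllable event has its observation in $N$. Hence only uncontrollable events follow $\pi$. If no prefix of $\pi$ is a return, then $\pi$ is a leg, and its label and last state satisfy (P1). Otherwise, the shortest such return is a leg, with label $s$ and last state $p\in Z$. The image of the rest of $z$ lies in $X_p(f/P(s))\subseteq Y_p(f/P(s))$, and (P2) holds.

For the converse, we prove Lemma~\ref{lem:tests}(iii) for all $q\in Z$ simultaneously, by induction on the size of the test. Let $t\in Y_q(f)$, let $s,p,t'$ witness that the test passes at $q$, and put $w=P(s)$. By~\eqref{eq:concat}, it suffices to show $t'\in X_p(f/w)$. Under (P1), this follows from $X_p(\zero)\subseteq X_p(f/w)$. Under (P2), let $N'=\{u:wu\in N\}$. Since $w\in N$ and $P(t)=M(w)P(t')$, the triple $(N',f/w,t')$ is a test, with $|N'|\le|N|$ and $|t'|\le|t|$. As $s\notin D^*$, we have $w\ne\eps$ or $M(s)\ne\eps$, and hence one of the inequalities is strict. The induction hypothesis at $p\in Z$ gives $t'\in X_p(f/w)$.
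\end{proof}

To check the condition of Lemma~\ref{lem:unwind}, we write tests as words. As in~\cite{MKMJ}, we cut at the observable abstract events, but our blocks have unbounded length. Let
\[
t=t_0\alpha_1t_1\cdots\alpha_mt_m,\qquad \alpha_j\in T_o,\ t_j\in T_{uo}^*.
\]
We view $N=\overline{\{u_1,u_2\}}$ as a tree with two branches. A node $w\in N$ has \emph{level} $|M(w)|\le m$ and \emph{pattern} $f(w)$. Its \emph{symbol} consists of its last event ($\eps$ for the root), the set of those $i\in\{1,2\}$ for which $w$ is a prefix of $u_i$, and its pattern. A \emph{code} of the test is a word
\[
\nu_0\,t_0\,\alpha_1\,\nu_1\,t_1\cdots\alpha_m\,\nu_m\,t_m,
\]
where $\nu_j$ lists the symbols of the nodes of level $j$, each after those of its ancestors. A code determines its test.

A \emph{scanner} reads a word once from left to right, using memory polynomial in the size of $G$ and $M$. It is thus a finite automaton with at most exponentially many states.

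\begin{lemma}\label{lem:scan}
\begin{enumerate}
\item[(i)] A deterministic scanner recognizes the codes of tests.
\item[(ii)] Let $(N,f,t)$ be a test, let $p\in S$ and $w\in N$, and let $t'$ be a suffix of $t$ with $P(t)=M(w)P(t')$. A deterministic scanner decides whether $t'\in Y_p(f/w)$ if it is given $p$, is started on the symbol of $w$ in a code, and is told when $t'$ begins.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The parent of a node is the preceding node listed on its branch. Apart from the displayed shape and the presence of a single root at the beginning, the following must be checked. The nodes common to both branches precede all other nodes, and the first nodes private to the two branches, if both exist, have different events. A node with an event of $B$ is in the same block $\nu_j$ as its parent. A node of $\nu_j$ with an event $a\in A$ has its parent in $\nu_{j-1}$ and satisfies $M(a)=\alpha_j$. Every observable event in the pattern of a node is the event of one of its children. These checks require remembering only a bounded number of symbols.

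(ii) If $w$ has level $j$, then $t'$ begins within or at the end of $t_j$, and hence after the symbol of $w$. For $wu\in N$, let $\Est(u)$ be the set of states reached from $p$ by $(f/w)$-admissible strings with observation $u$. Then $\Est(\eps)$ is the closure of $\{p\}$ under the unobservable events of $\Suc\cup f(w)$. If $\sigma\in\Suc\cup f(wu)$, then $\Est(u\sigma)$ is the closure of $\delta(\Est(u),\sigma)$ under the unobservable events of $\Suc\cup f(wu\sigma)$; otherwise, it is empty. The scanner computes these sets by keeping one set and one pattern per branch.

Since $f$ enables nothing outside $N$, the set $g_{p,f/w}(v)$ consists of the events $M(\sigma)$ for which some $wu\in N$ satisfies
\[
M(u)=v,\quad \sigma\in f(wu)\setminus E,\quad \delta(\Est(u),\sigma)\ne\emptyset.
\]
If $M(w)v=\alpha_1\cdots\alpha_j$, the nodes $wu$ with $M(u)=v$ are those of level $j$ in the subtree rooted at $w$. The scanner therefore collects $g_{p,f/w}(v)$ while reading $\nu_j$. It then checks that this set contains every controllable letter of $t'$ lying in $t_j\alpha_{j+1}$ (in $t_m$, if $j=m$). In parallel, it checks $t'\in H_p$ by the subset construction.
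\end{proof}

\begin{theorem}\label{thm:upper}
Given a plant and a mask, deciding whether all states are consistent is in \PSPACE.
\end{theorem}
\begin{proof}
For $Z=S$, every proper prefix of a leg has its label in $D^*$, so we take $\Lambda=D^*(\Sigma\cup\{\eps\})$. By Lemma~\ref{lem:unwind}, some state is inconsistent if and only if there are a state $q$ and a test with $t\in Y_q(f)$ that does not pass at $q$. We guess $q$, and we guess a code of the test symbol by symbol. Lemma~\ref{lem:scan} verifies that the word is a code and that $t\in Y_q(f)$.

The first symbol gives $f(\eps)$. From it, we compute by reachability all pairs $(\sigma,p)\in(\Sigma\cup\{\eps\})\times S$ such that $p\in\delta(q,y\sigma)$ for an $f$-admissible string $y\sigma$ with $y\in D^*$. Whether $s=y\sigma$ and $p$ make the test pass depends only on this pair. For each pair, we check that $P(\sigma)$, which is the root or a potential child of the root, belongs to $N$, and that $t=M(\sigma)t'$ for some $t'$. We decide (P1) by the subset construction and, if $\sigma\in\Sigma\setminus D$, we decide (P2) by Lemma~\ref{lem:scan}(ii).

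These are at most $n(|\Sigma|+1)$ deterministic computations in polynomial space. We run them in parallel and accept if all of them fail. Savitch's theorem and closure under complement complete the proof.
\end{proof}

The induction does not need every state. A \emph{mixed cycle} is a closed path, not necessarily simple, that contains an event of $B$, an event of $C$, and no event of $A$. A set $Z\subseteq S$ is a \emph{cut} if every mixed cycle visits $Z$. Equivalently, once $Z$ and the $A$-transitions are deleted, no strongly connected component contains both a $B$-transition and a $C$-transition. This can be checked in linear time.

Outside a cut, the events of $B$ and $C$ alternate only boundedly often between two events of $A$. We exploit this by a technique familiar from trace theory~\cite{Och85,MP99}.

\begin{theorem}\label{thm:cut}
Given a plant, a mask, and a cut $Z$, deciding whether all states of $Z$ are consistent is in \EXPSPACE.
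\end{theorem}
\begin{proof}
Put $k=n+1$ and
\[
\Phi=\bigl((B\cup D)^*(C\cup D)^*\bigr)^k,\qquad \Lambda=(\Phi A)^*\Phi.
\]
We first show that $\Lambda$ contains the label of every leg. If not, some $A$-free factor of the label contains $k$ occurrences of $B$-events, each preceded within the factor by a string of $CD^*$. Two of these occurrences start in the same state, and the path between the two visits is a mixed cycle. Each state on this cycle ends a proper prefix of the leg whose label contains an event of $C$. The cycle thus avoids $Z$, which is a contradiction.

We construct a nondeterministic scanner that accepts a code if and only if its test passes at $q$. A witness has the form $s=x_0a_1x_1\cdots a_\ell x_\ell$ with $x_j\in\Phi$ and $a_j\in A$, and $P(s)$ lies on a branch, which the scanner guesses. Suppose that the simulated path enters level $j$ in state $p_0$, where $p_0=q$ for $j=0$. Write
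\[
x_j=y_1z_1\cdots y_kz_k,
\]
with $y_r\in(B\cup D)^*$ and $z_r\in(C\cup D)^*$. The scanner guesses whether $j=\ell$. For $r=1,\dots,k$, it also guesses the states $p'_r$ and $p_r$ reached after $y_r$ and $z_r$, and the pattern $\gamma_r$ in force during $z_r$. There is one such pattern, since $z_r$ is unobservable.

While reading $\nu_j$, it simulates $y_1,\dots,y_k$ in turn, with $y_r$ leading from $p_{r-1}$ to $p'_r$. It starts at the first node of level $j$ on the chosen branch. Each simulated controllable event must be in the pattern of the current node. Each simulated $B$-event must be the event of the next node of the branch, which then becomes current. The string $y_r$ must end at a node with pattern $\gamma_r$.

While reading $t_j$, it simulates $z_1,\dots,z_k$ in turn, with $z_r$ leading from $p'_r$ to $p_r$ by events of $\Suc\cup\gamma_r$. It matches their images with the letters of $t_j$.

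If $j<\ell$, the two simulations must exhaust $t_j$ and the nodes of level $j$ on the branch. The scanner then takes a transition from $p_k$ under some $a_{j+1}\in\Suc\cup\gamma_k$, which must be the event of the next node of the branch. If $j=\ell$, it sets $p=p_k$. The node $P(s)$ is the one at which $y_k$ ends, and $t'$ begins where $z_k$ ends. The scanner checks (P1) by the subset construction, or (P2) by starting the scanner of Lemma~\ref{lem:scan}(ii) at that node. One further bit records whether $s\notin D^*$.

The simulated pieces fit together into an admissible path that witnesses passing, and every witness can be simulated in this way. The guesses take polynomial memory. The condition of Lemma~\ref{lem:unwind} is thus, for each $q\in Z$, an inclusion between two finite automata of exponential size, which is decidable in exponential space.
\end{proof}

The next lemma transfers both bounds to MOC. We use it again for the lower bounds.

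\begin{lemma}\label{lem:final}
Let $\#\in A$, with $M(\#)=\#$, be the only controllable event, and let every $\#$-transition enter a state without outgoing transitions. Then $q$ is consistent if and only if for all $s\#\in L_q$ and $t\#\in H_q$ with $PM(s)=P(t)$, there is $s'\#\in L_q$ with $P(s')=P(s)$ and $M(s')=t$.
\end{lemma}
\begin{proof}
Both $X_q(f)$ and $Y_q(f)$ contain all $\#$-free strings of $H_q$. The other strings of $X_q(f)$ are the strings $M(s)\#$ with $s\#\in L_q$ and $\#\in f(P(s))$. The other strings of $Y_q(f)$ are the strings $t\#\in H_q$ with $P(t)=PM(s)$ for such an $s$. The stated condition thus implies $X_q(f)=Y_q(f)$ for all $f$. Conversely, it follows from this equality for the supervisor that enables $\#$ only at $P(s)$. Now apply Lemma~\ref{lem:tests}.
\end{proof}

\begin{corollary}\label{cor:moc}
Deciding whether all states of a plant are MOC is in \PSPACE. Deciding whether all states of a given cut are MOC is in \EXPSPACE.
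\end{corollary}
\begin{proof}
Make all events uncontrollable. Add a controllable event $\#\in A$ with $M(\#)=\#$, leading from every state to a new state without outgoing transitions. The new state is consistent, and no cycle is created. By Lemma~\ref{lem:final}, an old state is consistent in the new plant if and only if it is MOC in the old one.
\end{proof}

In particular, ordinary MOC and consistency from the initial state are decidable whenever every mixed cycle passes through the initial state. The plants and masks for which MOC is decided in~\cite{MKMJ,ROC} have no mixed cycles at all, although for them the bounds of those papers are better.

\section{Lower Bounds}\label{sec:lower}
As in~\cite{LOC,ROC}, we reduce from the universality of NFAs with all states final, which is \PSPACE-complete over a binary alphabet~\cite{KRS09}. In contrast to LOC, determinism does not help.

\begin{proposition}\label{prop:hard}
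Deciding whether all states are consistent is \PSPACE-hard for DFAs and projections, even if the projection is an LCC observer, all states are LOC, and the only controllable event is observable. Deciding whether all states are MOC is also \PSPACE-hard for DFAs and projections.
\end{proposition}
\begin{proof}
Let $\mathcal A$ be an NFA over $\{0,1\}$ with all states final and, without loss of generality, one initial state $i$. Let
\[
A=\{\#\},\quad B=\{0,1\},\quad C=\{c_1,c_2\},
\]
$D=\{d_0,d_1\}$, and $\Sc=\{\#\}$. We make $\mathcal A$ deterministic without changing its observations. If $p$ has the $b$-successors $p_1,\dots,p_h$ with $h\ge1$, we replace these transitions by fresh states $r_1,\dots,r_h$ and the transitions $(p,b,r_1)$, $(r_j,d_0,p_j)$ for $j\le h$, and $(r_j,d_1,r_{j+1})$ for $j<h$. We then add states $q_0,r,\bot$, the transitions $(q_0,c_1,r)$ and $(q_0,c_2,i)$, self-loops at $r$ under $0$ and $1$, and a $\#$-transition to $\bot$ from every state other than $q_0$ and $\bot$.

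We have $H_{q_0}=\overline{\{c_1\#,c_2\#\}}$, $H_\bot=\{\eps\}$, and $H_q=\{\eps,\#\}$ for all other states. Hence the projection is an LCC observer, and LOC holds with $y_1=y_2=\eps$. For $q\ne q_0$, the condition of Lemma~\ref{lem:final} holds with $s'=s$. For $q_0$, it says that every $w\in\{0,1\}^*$ can be observed both after $c_1$ and after $c_2$, that is, that $\mathcal A$ is universal.

For MOC, erase $c_1$ as well. The states $q\ne q_0$ are MOC, because $H_q$ contains no unobservable events. From $q_0$, the abstract strings $\eps$ and $\#$ are realized with every compatible observation through $r$. The same holds for $c_2$ and $c_2\#$ if and only if $\mathcal A$ is universal.
\end{proof}

Theorem~\ref{thm:upper} and Corollary~\ref{cor:moc} now give the main result.

\begin{theorem}\label{thm:complete}
For finite plants and masks, consistency of all states is \PSPACE-complete, and so is MOC of all states. Both problems are hard already for DFAs and projections. \qed
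\end{theorem}

The identity mask makes every state consistent. By enumeration, a smallest high-level alphabet that contains a prescribed set of events and makes every state consistent can therefore be computed in polynomial space.

The assumption that $Z$ is a cut cannot be removed from Theorem~\ref{thm:cut}. We adapt the reduction of~\cite{MKMJ}, adding an event that makes the other conditions true.

\begin{proposition}\label{prop:undec}
Consistency of a given state $q_0$ of a DFA is undecidable, even if the mask is a projection and an LCC observer, $q_0$ is OC and LOC, and the only controllable event is observable.
\end{proposition}
\begin{proof}
Let $\Delta_1$ and $\Delta_2$ be disjoint alphabets, and let $W\subseteq(\Delta_1\cup\Delta_2)^*$ be regular. It is undecidable whether every pair in $\Delta_1^*\times\Delta_2^*$ is the pair of projections of a string of $W$; this is the universality of rational relations~\cite{FR68}. We may assume that the projection of $W$ to $\Delta_1$ is $\Delta_1^*$, since this is decidable and necessary.

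Let $A=\Sc=\{\#\}$, $B=\Delta_1\cup\{b\}$ with $b$ fresh, $C=\Delta_2$, $D=\emptyset$, and $\Omega=B\cup C$. Take a DFA with all states reachable from $q_0$ and
\[
L_{q_0}=\Omega^*\ \cup\ W\#\ \cup\ \Omega^*b\,\Omega^*\#.
\]
After a $\#$-free string, every event of $C$ is enabled and the abstraction is $C^*\cup C^*\#$. Hence the projection is an LCC observer. LOC holds with $y_1=y_2=b$, and OC holds because every $t\in H_{q_0}$ is the image of $bt\in L_{q_0}$.

By Lemma~\ref{lem:final}, $q_0$ is consistent if and only if for all $w\in B^*$ and $t\in C^*$, some $s'\#\in L_{q_0}$ has $P(s')=w$ and $M(s')=t$. If $w$ contains $b$, take $s'=wt$. Otherwise, $s'$ must belong to $W$. Thus $q_0$ is consistent if and only if the relation defined by $W$ is universal.
\end{proof}

\section{The Local Condition for Observers}\label{sec:local}
In the usual setting of hierarchical control, the mask is an observer and synthesis is based on normality. The criterion then has an explicit form that mentions no supervisors. For $q\in S$ and $\tau\in T$, let
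\begin{align*}
\Dec(q)&=P(L_q)\cap\So^*(\Sc\setminus E),\\
\Obs(q,\tau)&=P\bigl(L_q\cap M^{-1}(\tau T^*)\bigr).
\end{align*}
The observations in $\Dec(q)$ end with an event on which the abstract supervisor decides. Those in $\Obs(q,\tau)$ are compatible with $\tau$ being the first abstract event.

\begin{theorem}\label{thm:local}
Let $M$ be an observer, and let $\Sc\subseteq\So$. All states are consistent if and only if $M$ is LCC and, for all $q\in S$ and $\tau\in T$,
\begin{equation}\label{eq:local}
\Dec(q)\cap M^{-1}\bigl(M(\Obs(q,\tau))\bigr)\subseteq\Obs(q,\tau).
\end{equation}
\end{theorem}
\begin{proof}
Since $\Sc\subseteq\So$, the admissibility of a string depends only on its observation, both in $L_q$ and in $H_q$.

Assume that $q$ is consistent. Then $H_q\cap T_{uc}^*\subseteq Y_q(\zero)=X_q(\zero)$, which gives LCC at $q$. Let $w$ belong to the left-hand side of~\eqref{eq:local}. There are $s\in L_q$ with $P(s)=w$ and $t\in H_q\cap\tau T^*$ with $P(t)=M(w)$. Let $f$ enable $\sigma\in\Sc$ at $u$ if and only if $u\sigma$ is a prefix of $w$. Then $M(s)\in X_q(f)\subseteq Y_q(f)$, and $P(t)=PM(s)$ gives $t\in Y_q(f)$. By consistency, $t=M(z)$ for some $z\in L_q(f)$.

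The last letter of $P(t)=M(w)$ is controllable. Let $z'$ be the prefix of $z$ that ends with the event producing this letter. That event is controllable, so $P(z')$ is a prefix of $w$. Moreover, $MP(z')=M(w)$ and the last event of $w$ is not erased, and hence $P(z')=w$. Since $M(z')$ is a nonempty prefix of $t$, we obtain $w\in\Obs(q,\tau)$.

Conversely, assume LCC and~\eqref{eq:local}. We claim that for all $q\in S$, $w\in\Dec(q)\cup\{\eps\}$, and $t\in H_q\cap(T^*T_o\cup\{\eps\})$ with $P(t)=M(w)$, there is $s\in L_q$ with $P(s)=w$ and $M(s)=t$. We use induction on $|t|$. If $t=\eps$, then $w=\eps$, and we take $s=\eps$. Otherwise, $t=\tau t'$ and $w\in\Dec(q)$. Since $M(w)=P(t)\in M(\Obs(q,\tau))$, inclusion~\eqref{eq:local} gives a path from $q$ with a label $zz'$ such that $P(zz')=w$ and $M(z)=\tau$. Let $p$ be its state after $z$. By~\eqref{eq:observer}, $t'\in H_p$. The suffix $w'=P(z')$ of $w$ belongs to $\Dec(p)\cup\{\eps\}$, and $M(w')=P(t')$. The induction hypothesis gives $s'\in L_p$ with $P(s')=w'$ and $M(s')=t'$, and $s=zs'$ proves the claim.

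Now let $t\in Y_q(f)$, and write $t=t_1t_2$, where $t_2$ is the longest suffix in $T_{uc}^*$. If $t_1\ne\eps$, the definition of $g_{q,f}$ gives a string of $L_q(f)$ with an observation $w\in\Dec(q)$ such that $M(w)=P(t_1)$. If $t_1=\eps$, put $w=\eps$. The claim yields $s\in L_q$ with $P(s)=w$ and $M(s)=t_1$. This string is $f$-admissible, as it has the observation of an admissible string. For $p\in\delta(q,s)$, we have $t_2\in H_p$ by~\eqref{eq:observer}. Applying LCC and~\eqref{eq:observer} to the letters of $t_2$ one by one gives $t_2\in X_p(\zero)$. Hence $t\in X_q(f)$ by~\eqref{eq:concat}, and $q$ is consistent by Lemma~\ref{lem:tests}.
\end{proof}

In words, whenever an observation ending with a decision rules out $\tau$ as the first abstract event, its abstract image must rule it out as well. Each of the $n|T|$ instances of~\eqref{eq:local} is an inclusion of an NFA with $O(n^2)$ states in an NFA with $2n$ states. The inclusion holds automatically if $M$ neither erases nor merges observable events, and also if $T_{uo}=\emptyset$; for projections, these are the alphabet conditions of~\cite{KM23}. In particular, under complete observation only LCC remains, and we recover the classical condition.

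\begin{example}\label{ex:machine}
In state~$0$, a machine has self-loops under a command $a\in A$, a status message $b\in B$, and a wear event $c\in C$. A fault $c'\in C$ leads to state~$1$, a local alarm $b'\in B$ from there to state~$2$, and a repair $a'\in A$ back to state~$0$. Only $a$ is controllable. The projection is an LCC observer with
\[
H_0=\overline{\{a,c,c'a'\}^*},\qquad H_1=H_2=\{\eps\}\cup a'H_0.
\]
Every $w\in\Dec(0)=\{a,b,b'a'\}^*a$ occurs together with every compatible $t\in H_0$, because $b$ and $c$ interleave freely in state~$0$. From states~$1$ and~$2$, the first abstract event is always $a'$. Thus~\eqref{eq:local} holds, and all states are consistent. Yet state~$0$ is not MOC, as witnessed by $w=b'$ and $t=\eps$. Neither alphabet condition holds, and the cycle $bc$ places the plant outside the class of~\cite{MKMJ}.
\end{example}

Nonblocking control follows in the usual way~\cite{WW96}. Let $F\subseteq S$ be a set of marked states, and let $H^m_q$ be the image of the language marked from $q$. For $K\subseteq T^*$, a supervisor $f$ \emph{solves $K$ at $q$} if every $f$-admissible path from $q$ extends to an $f$-admissible path that ends in $F$ and has its label in $M^{-1}(K)$. An abstract supervisor $g$ solves $K$ at $q$ if every string of $H_q(g)$ extends to a $g$-admissible string of $H^m_q\cap K$.

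\begin{proposition}\label{prop:nonblocking}
Let $q$ be consistent, and let~\eqref{eq:observer} hold with $H^m$ in place of $H$. If $g$ solves $K$ at $q$, then so does $\hat g$. If $f$ solves $K$ at $q$, then $L_q(f)\subseteq L_q(\hat g)$ for some $g$ that solves $K$ at $q$.
\end{proposition}
\begin{proof}
Let $g$ solve $K$, and let a path from $q$ to $p$ have a $\hat g$-admissible label $s$. Some string $M(s)t\in H^m_q\cap K$ is $g$-admissible. Then $t\in H^m_p$, and a path from $p$ to $F$ with image $t$ is the required extension.

Let $f$ solve $K$, and put $g=g_{q,f}$. By Lemma~\ref{lem:tests}, $H_q(g)=X_q(f)$. Every string of $H_q(g)$ is thus the image of an $f$-admissible path, and the image of its extension shows that $g$ solves $K$. The inclusion follows from~\eqref{eq:lift}.
\end{proof}

\section{Conclusion}\label{sec:concl}
Whether a mask preserves maximal permissiveness for all safety specifications is undecidable from one state of a finite plant, but \PSPACE-complete from all of them, and decidable from every set of states that meets the mixed cycles. For observers with observable controllable events, partial observation adds exactly the inclusion~\eqref{eq:local} to LCC as the criterion for all states. Under the marked observer property, consistency also makes nonblocking synthesis correct and maximally permissive. We have not determined the exact complexity for cuts, nor an exact criterion for nonblocking synthesis.

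\end{document}
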